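# The Exact Efficiency Gain from Cheap Auxiliary Signals in Conditional Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

How many gold labels is a pool of cheap judge signals worth when the target is a conditional mean $\theta(z)=\mathbb E(Y\mid Z=z)$? Zhang, Lyu, Kang and Zhou (2026) showed that a locally fitted linear control variate multiplies the effective number of labels by $1/\{1-(1-\pi)R^2(z)\}$, where $\pi$ is the labeled fraction. We determine the best multiplier over all estimators, in the local asymptotic minimax sense. For square-integral smoothness of any order $\alpha$ in any dimension $q$, it equals $\{(\Gamma^r)_{11}\}^{-1/r}$, where $r=2\alpha/(2\alpha+q)$ and $\Gamma$ is an explicit $2\times2$ matrix. If only the profile is smooth, the formula replaces $R^2(z)$ by the correlation ratio $\eta^2$. If the whole conditional law is smooth, it becomes $(1-\eta^2+\pi^r\eta^2)^{-1/r}$. This exceeds the gain of augmentation by the true regression function, by a factor that can be arbitrarily large. An explicit estimator with two bandwidths attains the gain. We also find the exact threshold on signal drift below which that drift can be exploited, and the shortest honest equal-tailed intervals of fixed length.

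## 1 Introduction

A benchmark user often needs a model's accuracy on items of one kind, such as problems of a given difficulty. Write $Y$ for the gold outcome, $Z\in\mathbb R^q$ for the profiling covariate, and $\theta(z)=\mathbb E(Y\mid Z=z)$. Gold labels are available for $n$ of the $M$ items in the pool, and few of these lie near $z$. A vector $S$ of cheap signals, such as judge scores, is available for every item.

Zhang et al. (2026) proposed the estimator LACE for this problem. Their main result, Theorem 4, assumes continuous conditional moments, a moment bound, a consistent coefficient, and $n/M\to\pi_0\in(0,1]$. It states that

$$
\sqrt{nh^q}\{\widehat\theta^{\rm LACE}(z)-\theta(z)-B_h(z)\}\rightsquigarrow
\mathcal N\Big(0,\ \frac{R(K)}{f(z)}\,\sigma^2\{1-(1-\pi_0)R^2(z)\}\Big).\tag{1}
$$

Here $f$ is the density of $Z$, $\sigma^2=\operatorname{Var}(Y\mid Z=z)$, $R(K)=\int K^2$, $B_h(z)$ is the local-constant smoothing bias, and $R^2(z)$ is the local linear coefficient of determination.

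The factor in braces is optimal among linear augmentations. Missing-data theory gives one further step: augmentation by $\mathbb E(Y\mid S,Z)$ replaces $R^2(z)$ by the correlation ratio $\eta^2\ge R^2(z)$ (Wang, Rotnitzky and Lin, 2010). Both statements compare estimators that smooth everything at one bandwidth. Neither bounds the performance of an arbitrary estimator.

**Running example: accuracy by question length.** Suppose a tenth of the items are labeled, $R^2(z)=0.6$, and $\eta^2=0.7$. LACE then has gain $2.17$, and the best nonlinear augmentation has gain $2.70$. The judge's score is seen ten times as often as its residual, so the score can be averaged over a narrower window and the residual over a wider one. If the conditional law of $(Y,S)$ has one derivative in question length, in the sense of Section 3.2, this raises the gain to $3.30$ without increasing the worst-case bias. No estimator does better.

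We develop this observation into an exact theory. Theorem 1 replaces the factor in (1) by a smaller factor $\lambda_\star$, with the same kernel and no larger worst-case bias. Theorem 2 proves that $1/\lambda_\star$ is the exact minimax gain over all estimators, for every smoothness order, every dimension and every $\pi_0\in[0,1]$. No smoothness of the regression of $Y$ on $S$ is required. Corollary 1 gives the threshold for signal drift, Theorem 3 gives the sharp constant for honest intervals, and Theorem 4 treats Hölder remainders.

## 2 Related Work

**Augmentation and prediction-powered inference.** For a global mean, augmentation by the regression function is semiparametrically efficient (Robins, Rotnitzky and Zhao, 1994; Zhang, Brown and Cai, 2019). Recalibrated prediction-powered methods learn this augmentation from the labels (Ji, Lei and Zrnic, 2025; van der Laan and van der Laan, 2026). For kernel regression with missing outcomes, Wang, Rotnitzky and Lin (2010) identify it as the best member of a class of augmented estimating equations. Noack, Olma and Rothe (2021) use learned adjustments in a similar way at a regression discontinuity. The passage from $R^2$ to $\eta^2$ belongs to this literature.

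**Conditional targets.** Gu and Xia (2024) localize prediction-powered inference with local regression. Sui et al. (2026) use RKHS weights and prove pointwise rate optimality up to logarithms. Both localize the residual and the prediction at a common scale. Su, Zhou and Huang (2026) give excess-risk bounds and a minimax lower bound for regression with calibrated pseudo-labels. These optimality results concern orders of magnitude, whereas the gain in (1) is a constant factor. To our knowledge its optimal value has not been determined.

**Several bandwidths and minimax theory.** Estimating different components at different resolutions is an established idea (Fan and Zhang, 1999; Heinrich, 2001; Cai and Pu, 2024). Our smoothness classes are versions of the Taylor remainder classes of Sacks and Ylvisaker (1978) and the square function of Stein (1961). The proofs use the rescaling method of Donoho and Low (1992), the invariance argument of Girshick and Savage (1951), and the two-point analysis of intervals in Donoho (1994) and Armstrong and Kolesár (2018). Our contributions are the choice of components, the gain formula, and the matching lower bound.

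**The estimators side by side.** Let $\overline V_{A,h}$ be a local mean of $V$ at bandwidth $h$, taken over the labeled set $A=L$ or the pool $A=T$. For a score $g(S)$,

$$
\begin{aligned}
\text{one bandwidth:}\quad&\overline{(Y-g)}_{L,h}+\overline g_{T,h},\\
\text{our simplest case:}\quad&\overline{(Y-g)}_{L,h_1}+\overline g_{T,h_2},\qquad h_2/h_1=\pi^{1/(2\alpha+q)}.
\end{aligned}
$$

LACE is the first line with linear $g$. Our general estimator assigns the two bandwidths to two uncorrelated linear combinations of these means.

## 3 Two-Scale Augmentation

### 3.1 Setup and profile weights

The items $(Z_i,Y_i,S_i)$, $i\in T$, are i.i.d. with law $P$, and $|T|=M$. The signal $S$ has fixed finite dimension and $Y\in[0,1]$. This covers paired model gaps through $Y=(1+Y_a-Y_b)/2$. We observe $Y_i$ only on an independent, uniformly random subset $L$ of size $n$, and $\pi=n/M\to\pi_0$.

Fix $z$ and a ball $U$ centered at $z$. On $U$ the covariate has density $f$. For each $t\in U$ we fix a version $P_t$ of the law of $(Y,S)$ given $Z=t$, with moments $\mathbb E_t,\operatorname{Var}_t,\operatorname{Cov}_t$. For a feature $\varphi(Y,S)$ put $\mu_\varphi(t)=\mathbb E_t\varphi$.

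Fix $\alpha>0$ and set
$$d=\lceil\alpha\rceil-1,\qquad r=\frac{2\alpha}{2\alpha+q}.$$
Let $\mathbf p(u)$ be the vector of monomials of degree at most $d$, with the constant first. Let $\mathcal C$ be the bounded measurable functions on $\mathbb R^q$ with compact support. Our kernels form the set $\mathcal K=\{K\in\mathcal C:\int K\mathbf p=\mathbf p(0)\}$.

With $u_i=(Z_i-z)/h$, define $\overline V_{A,h}=\sum_{i\in A}w_iV_i$, where

$$
w_i=\frac{K(u_i)}{\sum_{l\in A}K(u_l)}+a^\top\mathbf p(u_i)\mathbf 1\{|u_i|\le1\}
$$

and $a$ solves $\sum_{i\in A}w_i\mathbf p(u_i)=\mathbf p(0)$. For $\alpha\le1$ we have $a=0$, and these are the weights of LACE. Whenever a formula is undefined, the estimator is set to zero.

### 3.2 Profile roughness and signal drift

For a scalar or vector function $e$ on $\mathbb R^q$, let

$$
\|e\|_\alpha^2=\int\frac{|e(u)|^2}{|u|^{2\alpha+q}}\,du,\qquad\text{so that}\qquad \|h^{-\alpha}e(h\,\cdot)\|_\alpha=\|e\|_\alpha.\tag{2}
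$$

The *remainder* of a function $m$ on $U$ is $e(u)=\{m(z+u)-p(u)\}\mathbf 1\{z+u\in U\}$, where $p$ is a polynomial of degree at most $d$ with $p(0)=m(z)$ and $\|e\|_\alpha<\infty$. There is at most one such $p$. The *roughness* of $m$ is $[m]=\|e\|_\alpha$, or $\infty$ if there is no such $p$. By Cauchy–Schwarz,

$$
\Big|\int Ke\Big|\le C(K)\|e\|_\alpha,\qquad C(K)^2=\int K(u)^2|u|^{2\alpha+q}du.\tag{3}
$$

Call $\varphi$ a *contrast* if it is integrable under every $P_t$, $\operatorname{Cov}_z(\varphi,Y)=0$, and $\operatorname{Var}_z\varphi\le\operatorname{Var}_zY$. The *signal drift* is $D(P)=\sup_\varphi[\mu_\varphi]$, with the supremum over contrasts. For $\rho\ge0$ define

$$
J_\rho(P)=\sup_\varphi\big[(\theta,\sqrt\rho\,\mu_\varphi)\big]=\big\{[\theta]^2+\rho D(P)^2\big\}^{1/2},\tag{4}
$$

with $0\cdot\infty=0$. Our model is $J_\rho(P)\le\Lambda$. Three cases explain the role of $\rho$.

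- **$\rho=0$.** Only the profile is assumed smooth.
- **$\rho=1$.** All features of $(Y,S)$ are treated alike. For $\alpha\le1$, Bessel's inequality gives $J_1(P)^2\le\operatorname{Var}_z(Y)\int_U\chi^2(P_t\|P_z)|t-z|^{-2\alpha-q}dt$.
- **$\rho\to\infty$.** The judge's behavior is nearly constant. For binary $Y$, $D(P)=0$ if the law of $S$ given $Y$ does not depend on $Z$.

### 3.3 The score

Set aside $\lfloor n/\log n\rfloor$ labeled items as a pilot sample and remove them from $L$ and $T$. This changes both sizes by a factor $1+o(1)$, so we keep the notation. The pilot supplies a score $\widehat g(S)$ and an estimate $\widehat\eta^2$ of the share of variance it explains. One choice is the linear score of LACE.

The following *universal score* needs no model. Enumerate the polynomials in $S$ with rational coefficients, clipped to $[0,1]$, as $g_1,g_2,\dots$. Let $I$ consist of the pilot items with $|Z_i-z|\le1/\log n$.

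- $\widehat g$ minimizes the mean of $\{Y_i-g(S_i)\}^2$ over $I$ among $g_1,\dots,g_n$.
- $\widehat\sigma^2$ is the empirical variance of $Y$ on $I$.
- $1-\widehat\eta^2$ is the minimal mean divided by $\widehat\sigma^2$, clipped to $[1/n,1-1/n]$.
- $\widehat f$ is the fraction of pilot items in $I$, divided by the volume of the ball defining $I$.

### 3.4 The two-scale estimator

Put $\tau=\eta/\sqrt{1-\eta^2}$ and

$$
Q=\begin{pmatrix}1&1\\ \sqrt\rho\,\tau&-\sqrt\rho/\tau\end{pmatrix},\qquad
X_h=Q\begin{pmatrix}\overline{(Y-\widehat g)}_{L,h}\\[2pt] \overline{\widehat g}_{T,h}\end{pmatrix}.
$$

For $\rho=0$ the second row of $Q$ is zero. The first entry of $X_h$ is the one-bandwidth estimator. The second estimates $\sqrt\rho\,\mu_V(z)$, where $V=\tau(Y-\widehat g)-\widehat g/\tau$ is asymptotically a contrast. The limiting covariance of $X_h$ is proportional to

$$
\Gamma=Q\begin{pmatrix}1-\eta^2&0\\0&\pi\eta^2\end{pmatrix}Q^\top
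=\begin{pmatrix}1-(1-\pi)\eta^2&\sqrt\rho\,(1-\pi)\eta\sqrt{1-\eta^2}\\ \sqrt\rho\,(1-\pi)\eta\sqrt{1-\eta^2}&\rho\{\eta^2+\pi(1-\eta^2)\}\end{pmatrix}.\tag{5}
$$

Write $\Gamma=\sum_j\lambda_jv_jv_j^\top$ with orthonormal $v_j$ and first coordinates $v_{j1}\ge0$. All sums over $j$ run over the positive eigenvalues. Define

$$
\lambda_\star=\{(\Gamma^r)_{11}\}^{1/r}=\Big(\sum_jv_{j1}^2\lambda_j^r\Big)^{1/r},\qquad
b_j=\Big(\frac{\lambda_j}{\lambda_\star}\Big)^{1/(2\alpha+q)},\qquad c_j=v_{j1}b_j^\alpha.\tag{6}
$$

Then $\sum_jc_j^2=1$. The two-scale estimator is

$$
\widehat\theta^{\rm TS}(K,h)=\sum_jv_{j1}\,v_j^\top X_{h_j},\qquad h_j=b_jh.\tag{7}
$$

In the estimator, these quantities are evaluated at $(\widehat\eta,n/M)$. In limit statements they are evaluated at $(\eta,\pi_0)$. For $\rho=0$ and $\rho=1$, (7) reduces to the two displays in Section 2.

## 4 Theory

All proofs are in the appendices. The law $P$ may depend on $n$. A *local limit* is a joint limit as $n\to\infty$ and $t\to z$, with $t=z$ allowed.

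**Assumption 1 (Stable score).** There are constants $f_*,\sigma,\nu>0$ and $\eta\in[0,1]$, and pilot events $\mathcal E_n$ with probability tending to one, such that the following holds along every sequence of pilot outcomes in $\mathcal E_n$. We have $\widehat\eta\to\eta$ and $\sup_{t\in U}\mathbb E_t|\widehat g|^{2+\nu}=O(1)$. In the local limit,

$$
f(t)\to f_*,\qquad \mathbb E_t(Y,\widehat g)-\mathbb E_z(Y,\widehat g)\to0,\qquad
\operatorname{Var}_t\begin{pmatrix}Y-\widehat g\\ \widehat g\end{pmatrix}\to\sigma^2\begin{pmatrix}1-\eta^2&0\\0&\eta^2\end{pmatrix}.
$$

**Assumption 2 (Local continuity).** In the local limit, $f(t)\to f_*>0$ and $P_t\to P_*$ in total variation, where $\sigma^2=\operatorname{Var}_*Y>0$. We then write $\theta_*=\mathbb E_*Y$, $g_*=\mathbb E_*(Y\mid S)$ and $\eta^2=\operatorname{Var}_*(g_*)/\sigma^2$.

**Proposition 1 (Two stable scores).**

(i) Let $P$ be fixed. Suppose $f$ and the first two conditional moments of $(Y,S)$ are continuous at $z$, $f(z)$ and $\operatorname{Var}_zY$ are positive, and $\mathbb E_t|S|^{2+\nu}$ is bounded on $U$. If the pilot estimates $\widehat\beta$ and $\widehat\eta^2$ are consistent for $\beta^\star=\operatorname{Var}_z(S)^\dagger\operatorname{Cov}_z(S,Y)$ and $R^2(z)$, then $\widehat g=\widehat\beta^\top S$ satisfies Assumption 1 with $\eta^2=R^2(z)$.

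(ii) Under Assumption 2, the universal score satisfies Assumption 1 with the same $f_*,\sigma,\eta$. Moreover $\Pr(\mathcal E_n^c)=o(1/n)$, and $\widehat\sigma\to\sigma$ and $\widehat f\to f_*$ uniformly on $\mathcal E_n$.

Part (i) is the setting of (1). In part (ii), $\eta^2$ is at least the linear coefficient of determination under $P_*$, because $g_*$ is the best predictor of $Y$ from $S$.

**Proposition 2 (Values of the gain).** Let $0<\eta<1$. Then $\lambda_\star\le1-(1-\pi)\eta^2$, with strict inequality exactly when $\rho>0$ and $\pi<1$. The gain $1/\lambda_\star$ has the following values.

| Regime | $1/\lambda_\star$ |
|---|---|
| $\rho=0$ | $(1-\eta^2+\pi\eta^2)^{-1}$ |
| $\rho=1$ | $(1-\eta^2+\pi^r\eta^2)^{-1/r}$ |
| $\rho\to\infty$, $\pi>0$ | $1-\eta^2+\eta^2/\pi$ |
| $\pi=0$ | $(1-\eta^2)^{-1}\{1+\rho\eta^2/(1-\eta^2)\}^{q/(2\alpha)}$ |

In the first three rows, $\lambda_\star$ is the arithmetic mean, the power mean of order $r$, and the harmonic mean of $1$ and $\pi$, with weights $1-\eta^2$ and $\eta^2$. For $\rho=1$ and $\pi\to0$, the improvement over the best one-bandwidth gain is $(1-\eta^2)^{-q/(2\alpha)}$, which is unbounded.

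**Theorem 1 (Two-scale efficiency gain).** Let Assumption 1 hold, with $\pi_0\in(0,1]$, $K\in\mathcal K$, $h\to0$ and $nh^q\to\infty$. If $\rho>0$, assume also $0<\eta<1$. There is a pilot-measurable $B_n$ such that

$$
\sqrt{nh^q}\{\widehat\theta^{\rm TS}(K,h)-\theta(z)-B_n\}\rightsquigarrow
\mathcal N\Big(0,\ \frac{R(K)}{f_*}\,\sigma^2\lambda_\star\Big).
$$

If $J_\rho(P)\le\Lambda$, then $|B_n|\le\{C(K)+o_p(1)\}\Lambda h^\alpha$. If $\rho=0$ and $\alpha\le1$, then $B_n=B_h(z)$.

With $\rho=0$, $\alpha\le1$ and the linear score, this is the limit (1) for compactly supported kernels.

The smaller variance does not come from a larger worst-case bias, because one-bandwidth estimators already reach the bound in Theorem 1. To see this, take $f=f_*$ near $z$ and

$$
\theta(z+hu)=\theta_*+\Lambda h^\alpha\frac{K(u)|u|^{2\alpha+q}}{C(K)},\qquad
\frac{dP_t}{dP_*}=1+\{\theta(t)-\theta_*\}\frac{Y-\theta_*}{\sigma^2}.
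$$

Then $P_z=P_*$, $D(P)=0$, and $J_\rho(P)\le\Lambda$ for every $\rho$, while $B_h(z)=C(K)\Lambda h^\alpha$.

We now turn to optimality. Fix $f_*>0$, $\Lambda>0$, $\rho\ge0$, $\pi_0\in[0,1]$, and a law $P_*$ with $\sigma>0$ and $0<\eta<1$. Call a sequence of laws *admissible* if it satisfies Assumption 2 with these limits and $J_\rho(P)\le\Lambda$ for all large $n$. The local asymptotic minimax risk is

$$
\mathcal R=\inf_{(\widehat\theta_n)}\ \sup_{\text{admissible}}\ \limsup_{n\to\infty}\ n^r\,\mathbb E\{\widehat\theta_n-\theta(z)\}^2.
$$

The infimum is over all estimator sequences, including those that know $f_*$ and $P_*$.

Let $\kappa=\kappa(\alpha,q)$ be the minimax mean squared error for estimating $p(0)$ in the white-noise model

$$
dX=(p+e)\,du+dW\ \text{ on }\mathbb R^q,\qquad \deg p\le d,\quad \|e\|_\alpha\le1.\tag{8}
$$

**Theorem 2 (Exact minimax gain).** We have $0<\kappa<\infty$ and

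$$
\mathcal R=\kappa\,\Lambda^{2-2r}\Big(\frac{\sigma^2\lambda_\star}{f_*}\Big)^r.
$$

The infimum is approached by estimators that do not use $f_*$ or $P_*$. For estimators that ignore $S$, the same formula holds with $1$ in place of $\lambda_\star$. Hence the signals multiply the effective number of gold labels by exactly

$$
\operatorname{Gain}(z)=\{(\Gamma^r)_{11}\}^{-1/r}.
$$

The constant $\kappa$ cancels from the gain. One bandwidth gives the risk factor $(\Gamma_{11})^r$, and the optimal factor is $(\Gamma^r)_{11}$.

One may prefer separate bounds on the profile and on the drift. There is then a sharp threshold.

**Corollary 1 (Drift threshold).** Let $\pi_0<1$. In the definition of admissibility, replace $J_\rho(P)\le\Lambda$ by $[\theta]\le\Lambda$ and $D(P)\le\Lambda_S$. Put

$$
\zeta=\frac{(1-\pi_0)\eta\sqrt{1-\eta^2}}{1-(1-\pi_0)\eta^2}.
$$

If $\Lambda_S\ge\zeta\Lambda$, the minimax risk equals the value in Theorem 2 for $\rho=0$. If $\Lambda_S<\zeta\Lambda$, it is strictly smaller.

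To approach $\kappa$, the proof of Theorem 2 combines finitely many two-scale estimates nonlinearly. For intervals, a single estimate suffices and the constant is explicit. Set

$$
h_\star=\Big(\frac{\sigma^2\lambda_\star}{nf_*\Lambda^2}\Big)^{1/(2\alpha+q)},\qquad \delta_n=\Lambda h_\star^\alpha,\qquad
H=\int\frac{\mathbf p\mathbf p^\top}{1+|u|^{2\alpha+q}}\,du,\qquad\kappa_0=(H^{-1})_{11}.\tag{9}
$$

Fix $\gamma\in(0,1/2)$, and let $z_\gamma$ be the upper $\gamma$ quantile of the standard normal law. Call $\chi$ *achievable* if some estimator satisfies
$$\limsup_n\Pr\{\pm(\widehat\theta_n-\theta(z))>\chi\delta_n\}\le\gamma$$
for both signs and every admissible sequence. Then $\widehat\theta_n\pm\chi\delta_n$ is an honest equal-tailed interval.

**Theorem 3 (Shortest honest intervals).** The infimum of the achievable values is

$$
\chi_\gamma=z_\gamma^{\,r}\Big\{\frac{\kappa_0}{r^r(1-r)^{1-r}}\Big\}^{1/2}.
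$$

It is approached by (7) with the universal score and truncations of the kernel
$$K^\star(u)=\frac{\mathbf p(u)^\top H^{-1}\mathbf p(0)}{1+|u|^{2\alpha+q}}.$$
When $\pi_0=0$, the estimator is applied to a subsample of the pool.

**Theorem 4 (Extension to Hölder remainders).** Replace (2) by the norm $\sup_{u\ne0}|e(u)|/|u|^\alpha$, and define $J_\rho$ by the first expression in (4). Let $\mathcal R_\infty$ and $\kappa_\infty$ be the resulting risks. Then

$$
1\le\frac{\mathcal R_\infty}{\kappa_\infty\Lambda^{2-2r}(\sigma^2\lambda_\star/f_*)^r}\le2^{1-r}.
$$

The ratio equals $1$ if $\rho=0$ or $\pi_0\in\{0,1\}$.

## 5 Conclusion

Cheap signals help conditional evaluation in two ways. They explain part of the variance of the gold outcome, and they allow that part to be resolved at a finer scale. The gain formula of Zhang et al. (2026) measures the linear share of the first effect. The formula $\{(\Gamma^r)_{11}\}^{-1/r}$ accounts for both effects and cannot be improved in the model (4).

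**Limitations.** The results are pointwise and asymptotic, labels are sampled uniformly, and we report no experiments. The estimator (7) takes $\alpha$ and $\rho$ as inputs, and its optimal bandwidth also uses $\Lambda$. We do not address adaptation to these constants. The bias comparison is in the worst case, so either estimator can have the smaller bias at a particular law. The universal score is consistent but may converge slowly. For Hölder remainders with $\rho>0$ and $0<\pi_0<1$, we determine the risk only within the factor $2^{1-r}$.

## Appendix A. Technical Lemmas

**Lemma 1 (Linearization).** Let $K\in\mathcal K$, $h\to0$ and $nh^q\to\infty$. Let $\varphi$ be a feature, possibly depending on $n$. Suppose that, in the local limit, $f(t)\to f_*>0$, $\mu_\varphi(t)-\mu_\varphi(z)\to0$ and $\operatorname{Var}_t\varphi=O(1)$.

Then there are kernels $K_n\in\mathcal K$, depending only on $(K,h,f)$, with a common bounded support and $K_n\to K$ uniformly, such that for $A\in\{L,T\}$,

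$$
\overline\varphi_{A,h}=\int K_n(u)\mu_\varphi(z+hu)\,du+\frac1{|A|h^qf_*}\sum_{i\in A}K(u_i)\{\varphi_i-\mu_\varphi(Z_i)\}+\mathrm{rem}.
$$

Here $\mathbb E(\mathrm{rem}^2\mathbf 1_{\mathcal D})=o(1/(nh^q))$ for an event $\mathcal D$ with $\Pr(\mathcal D^c)\le C\exp(-c\sqrt{nh^q})$. If $d=0$, then $K_n(u)$ is proportional to $K(u)f(z+hu)$.

*Proof.* Put $\mathbf k(u)=(K(u),\mathbf p(u)^\top\mathbf 1\{|u|\le1\})^\top$ and
$$\widehat G=(|A|h^q)^{-1}\sum_{i\in A}\mathbf p(u_i)\mathbf k(u_i)^\top.$$
For a matrix $G$ of this shape, write $g$ for its first column, $g_1$ for the first entry of $g$, and $G'$ for the remaining square block. Define

$$
\Phi(G)=\begin{pmatrix}1/g_1\\ (G')^{-1}\{\mathbf p(0)-g/g_1\}\end{pmatrix}.
$$

Then $G\Phi(G)=\mathbf p(0)$, and the weights are $w_i=(|A|h^q)^{-1}\mathbf k(u_i)^\top\Phi(\widehat G)$.

The mean $G_n=\mathbb E\widehat G=\int\mathbf p\mathbf k^\top f(z+hu)\,du$ does not depend on $A$. It converges to $G_\infty=f_*\int\mathbf p\mathbf k^\top$. Since $K\in\mathcal K$, we have $\Phi(G_\infty)=(1/f_*,0,\dots,0)^\top$, and $\Phi$ is Lipschitz near $G_\infty$. Thus $K_n(u)=f(z+hu)\mathbf k(u)^\top\Phi(G_n)$ has the stated properties.

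Let $\mathcal D$ be the event that $|\widehat G-G_n|\le(nh^q)^{-1/4}$ for both choices of $A$. Each entry of $\widehat G$ is a sum of independent terms whose bound and total variance are $O(1/(nh^q))$. Bernstein's inequality gives the bound on $\Pr(\mathcal D^c)$.

The weights sum to one, so we may assume $\mu_\varphi(z)=0$. Let $\widehat m$ and $\widehat\varepsilon$ be the sums over $A$ of $\mathbf k(u_i)\mu_\varphi(Z_i)$ and $\mathbf k(u_i)\{\varphi_i-\mu_\varphi(Z_i)\}$, each divided by $|A|h^q$. Then

$$
\mathrm{rem}=\Phi(\widehat G)^\top(\widehat m-\mathbb E\widehat m)+\{\Phi(\widehat G)-\Phi(G_n)\}^\top\mathbb E\widehat m+\{\Phi(\widehat G)-\Phi(G_\infty)\}^\top\widehat\varepsilon.
$$

Since $\mu_\varphi\to0$ uniformly on the window, $\mathbb E\widehat m=o(1)$ and $\mathbb E|\widehat m-\mathbb E\widehat m|^2=o(1/(nh^q))$. Also $\mathbb E|\widehat G-G_n|^2$ and $\mathbb E|\widehat\varepsilon|^2$ are $O(1/(nh^q))$, and $\Phi(\widehat G)\to\Phi(G_\infty)$ uniformly on $\mathcal D$. Each of the three terms therefore has the required size. ∎

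In the model (8) with signal $F$, we observe $X(k)=\int kF+W(k)$ for $k\in\mathcal C$. Here $W$ is the centered Gaussian process with covariance $\int kk'$. Fix $K_0\in\mathcal K$. A *simple rule* is an estimator

$$
X(K_0)+\psi\big(X(K_1)-X(K_0),\dots,X(K_m)-X(K_0)\big),\tag{10}
$$

where $K_1,\dots,K_m\in\mathcal K$ and $\psi$ is bounded and Lipschitz. Its risk at $F=p+e$ does not depend on $p$. For $F\in\mathcal C$, write $[F]$ for its roughness at the origin, computed over all of $\mathbb R^q$.

**Lemma 2 (Finite approximation of the Gaussian problem).** We have $0<\kappa<\infty$. For every $\epsilon>0$:

(i) some simple rule has maximal risk at most $\kappa+\epsilon$;

(ii) some finitely supported prior on $\{F\in\mathcal C:[F]<1\}$ has Bayes risk at least $\kappa-\epsilon$ for estimating $F(0)$.

The same statements hold for the norm of Theorem 4, with $\kappa_\infty$ in place of $\kappa$.

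*Proof.* The argument applies to both norms. Let $\kappa'$ be the infimum of the maximal risks of simple rules, so that $\kappa\le\kappa'<\infty$. A two-point prior on $\pm a\mathbf 1\{|u|\le1\}$, with $a>0$ small, shows that $\kappa>0$.

*Step 1: a least favorable remainder.* The unit ball $\mathcal B$ of the remainder norm is convex, closed and bounded in the separable Hilbert space $\mathcal H=L^2(\exp(-|u|)\,du)$. It is therefore weakly compact and metrizable. Each map $e\mapsto\int ke$, $k\in\mathcal C$, is weakly continuous, and hence so is the risk of each simple rule.

Simple rules form a convex set, and risk is convex in the rule. So the continuous functions on $\mathcal B$ that dominate the risk of some simple rule form a convex set. This set is disjoint from the open convex set $\{\phi:\max\phi<\kappa'\}$. By the Hahn–Banach and Riesz theorems, a nonzero measure separates the two. The measure is nonnegative, because the second set is stable under subtracting nonnegative functions. After normalization it is a probability $\Pi$ under which every simple rule has average risk at least $\kappa'$.

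Draw $e\sim\Pi$ independently of $W$, and put $\xi(k)=\int ke+W(k)$. Let $\mathcal G$ be generated by the variables $\xi(k)$ with $\int k\mathbf p=0$. Each such $k$ equals $K-K_0$ for some $K\in\mathcal K$. Bounded Lipschitz functions of finitely many generators are dense in $L^2(\mathcal G)$. Hence

$$
\mathbb E\operatorname{Var}\{\xi(K_0)\mid\mathcal G\}\ge\kappa'.\tag{11}
$$

*Step 2: a diffuse polynomial.* Choose a vector $\mathbf k^\circ$ of elements of $\mathcal C$, with first entry $K_0$ and $\int\mathbf k^\circ\mathbf p^\top=I$. Set $N=\xi(\mathbf k^\circ)$. Let $p=\beta^\top\mathbf p$, where $\beta$ is independent of $\xi$ and uniform on the centered cube of half-width $a$.

Observing $X$ is equivalent to observing $\beta+N$ and $\mathcal G$. The Bayes risk for $p(0)=\beta_1$ is therefore $\mathbb E\operatorname{Var}(N_1\mid\beta+N,\mathcal G)$.

The laws of $(\beta+N,\xi)$ and $(\beta,\xi)$ differ in total variation by at most $\mathbb E\|N\|_1/(2a)$. So, for any bounded truncation $N_1'$ of $N_1$,
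$$\mathbb E\operatorname{Var}(N_1'\mid\beta+N,\mathcal G)\to\mathbb E\operatorname{Var}(N_1'\mid\mathcal G)\qquad(a\to\infty).$$
The square root of each side is 1-Lipschitz in the target with respect to the $L^2$ norm, so the same limit holds for $N_1$. By (11), the limiting Bayes risk is at least $\kappa'$. Thus $\kappa=\kappa'$, which proves (i).

*Step 3: truncation.* Fix $\epsilon'>0$ and take $a$ so that the Bayes risk exceeds $\kappa-\epsilon'$. Since $d<\alpha$, there is a radius $\varrho$ such that $p\mathbf 1\{|u|>\varrho\}$ has remainder norm at most $\epsilon'$ for every $\beta$ in the cube. Replace the signal by $F=(p+e)\mathbf 1\{|u|\le\varrho\}$. The new observation can be simulated from the old one, so the Bayes risk for $\beta_1$ does not decrease.

Bounded functions are $\mathcal H$-dense in $\mathcal B$. We can therefore approximate $(\beta,e)$ in mean, in the Euclidean and $\mathcal H$ norms, by a finitely valued pair in the cube times $\mathcal B$ with $e$ bounded and $e(0)=0$. The white-noise laws of two signals differ in total variation by at most the $L^2$ distance between the signals. The target and the estimator may be confined to $[-a,a]$. Hence the approximation changes the Bayes risk by as little as we wish.

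Now $F\in\mathcal C$, $F(0)=\beta_1$ and $[F]\le1+\epsilon'$. Finally divide $F$ by $1+2\epsilon'$. This amounts to adding noise and rescaling the target, so it divides the Bayes risk by at most $(1+2\epsilon')^2$. Taking $\epsilon'$ small proves (ii). ∎

## Appendix B. Proofs of the Propositions

### B.1 Proof of Proposition 1

For (i), take $\mathcal E_n=\{|\widehat\beta-\beta^\star|+|\widehat\eta^2-R^2(z)|\le\epsilon_n\}$, with $\epsilon_n\to0$ slowly. The normal equations give
$$\operatorname{Var}_z(\beta^{\star\top}S)=\operatorname{Cov}_z(Y,\beta^{\star\top}S)=\sigma^2R^2(z).$$
Continuity of the moments and the moment bound give the remaining conditions.

For (ii), $|I|$ is binomial with mean of order $n/(\log n)^{q+1}$. Given $I$, the pairs $(Y_i,S_i)$, $i\in I$, are i.i.d. from a mixture $\overline P$ of the laws $P_t$ with $|t-z|\le1/\log n$. This mixture converges to $P_*$ in total variation.

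Let $\mathcal E_n$ be the event on which:

- $|I|$ is within a factor $1\pm n^{-1/4}$ of its mean;
- the empirical means over $I$ of $Y$, $Y^2$ and $(Y-g_j)^2$, $j\le n$, are within $n^{-1/4}$ of their means under $\overline P$.

Chernoff's and Hoeffding's inequalities, with a union bound, give $\Pr(\mathcal E_n^c)=o(1/n)$.

Continuous functions are dense in $L^2$ of the law of $S$. By the Stone–Weierstrass theorem on large compact sets, $g_*$ is an $L^2(P_*)$ limit of clipped rational polynomials. Thus, uniformly on $\mathcal E_n$,

$$
\mathbb E_*(Y-\widehat g)^2\le\min_{j\le n}\mathbb E_*(Y-g_j)^2+o(1)=\mathbb E_*(Y-g_*)^2+o(1).
$$

This says that $\mathbb E_*(\widehat g-g_*)^2\to0$. All variables involved are bounded, and $Y-g_*$ is uncorrelated with $g_*$ under $P_*$. The claims now follow from convergence in total variation. ∎

### B.2 Proof of Proposition 2

Include zero eigenvalues for the moment. The weights $v_{j1}^2$ sum to one, and $\sum_jv_{j1}^2\lambda_j=\Gamma_{11}$. Strict concavity of $x\mapsto x^r$ gives $\lambda_\star\le\Gamma_{11}$. Equality holds exactly when $(1,0)^\top$ is an eigenvector, that is, when $\Gamma_{12}=0$. This also gives the first row of the table.

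For $\rho=1$, the eigenvalues are $1$ and $\pi$, with eigenvectors $(\sqrt{1-\eta^2},\eta)^\top$ and $(\eta,-\sqrt{1-\eta^2})^\top$.

As $\rho\to\infty$, the larger eigenvalue satisfies $\lambda_1\sim\Gamma_{22}\to\infty$. Since $\det\Gamma=\rho\pi$, we get $\lambda_2\to\pi/\{\eta^2+\pi(1-\eta^2)\}$. From $v_{11}^2\lambda_1\le1$ it follows that $v_{11}^2\lambda_1^r\to0$ and $v_{21}^2\to1$. So $\lambda_\star$ has the same limit as $\lambda_2$.

For $\pi=0$, we have $\Gamma=xx^\top$ with $x=(\sqrt{1-\eta^2},\sqrt\rho\,\eta)^\top$, and $\Gamma^r=|x|^{2r-2}xx^\top$. Use $1/r=1+q/(2\alpha)$. ∎

## Appendix C. Proof of Theorem 1

Condition on an arbitrary sequence of pilot outcomes in $\mathcal E_n$. The limits below then hold uniformly on $\mathcal E_n$, and $h$ may depend on the pilot. By passing to subsequences, we may assume that the estimated eigenvectors converge to an eigenbasis of $\Gamma$.

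If $\rho>0$, both eigenvalues have positive limits, because $\det\Gamma=\rho\pi_0$. If $\rho=0$, there is one term, with $v_1=(1,0)^\top$. In either case the $b_j$ have positive finite limits and $\sum_jv_{j1}v_j=(1,0)^\top$.

*Expansion.* Let
$$\mathbf m(t)=Q\,\mathbb E_t(Y-\widehat g,\widehat g)^\top=(\theta(t),\sqrt\rho\,\mu_V(t))^\top.$$
Apply Lemma 1 at bandwidth $h_j$ to $Y-\widehat g$ on $L$ and to $\widehat g$ on $T$. The resulting kernel $K_{n,j}$ is the same for both sets. Hence

$$
\widehat\theta^{\rm TS}(K,h)-\theta(z)=B_n(K)+\xi_n(K)+\mathrm{rem},\tag{12}
$$

where the remainder is as in Lemma 1 and

$$
B_n(K)=\sum_jv_{j1}\int K_{n,j}(u)\,v_j^\top\{\mathbf m(z+h_ju)-\mathbf m(z)\}\,du,\qquad
\xi_n(K)=\sum_jv_{j1}v_j^\top Q\,N_j(K).
$$

Here $N_j(K)\in\mathbb R^2$ collects the two centered sums from Lemma 1. For $\rho=0$ and $d=0$, the formula for $K_n$ gives $B_n(K)=B_h(z)$.

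*Stochastic term.* Write $K_b=b^{-q}K(\cdot/b)$. The covariance between the sum over $L$ and the sum over $T$ comes only from their common items. After scaling it tends to zero, because $\operatorname{Cov}_t(Y-\widehat g,\widehat g)\to0$. Therefore, for $K,K'\in\mathcal K$,

$$
nh^q\operatorname{Cov}\{N_j(K),N_l(K')\}\to\frac{\sigma^2}{f_*}\begin{pmatrix}1-\eta^2&0\\0&\pi_0\eta^2\end{pmatrix}\int K_{b_j}K'_{b_l}.
$$

By (5), the $(j,l)$ term in the covariance of $\xi_n$ carries the factor $v_j^\top\Gamma v_l$, which vanishes for $j\ne l$. Using $\lambda_j=\lambda_\star b_j^{2\alpha+q}$ and $\sum_jc_j^2=1$, we obtain

$$
nh^q\operatorname{Cov}\{\xi_n(K),\xi_n(K')\}\to\frac{\sigma^2}{f_*}\sum_jv_{j1}^2\lambda_jb_j^{-q}\int KK'=\frac{\sigma^2\lambda_\star}{f_*}\int KK'.\tag{13}
$$

Given $L$, the variable $\sqrt{nh^q}\,\xi_n(K)$ is a sum of independent centered contributions, one per item. Their absolute moments of order $2+\nu$ sum to $O((nh^q)^{-\nu/2})$. Lyapunov's theorem gives joint asymptotic normality for any finite list of kernels. With (12), this proves the stated limit.

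*Bias.* Suppose $J_\rho(P)\le\Lambda$. If $\rho>0$, Assumption 1 gives $\operatorname{Cov}_z(V,Y)\to0$ and $\operatorname{Var}_zV\to\sigma^2$. So $V=xY+y\varphi$ for a contrast $\varphi$, with $x\to0$ and $y\to1$. Then

$$
\mathbf m=\begin{pmatrix}1&0\\ \sqrt\rho\,x&y\end{pmatrix}\begin{pmatrix}\theta\\ \sqrt\rho\,\mu_\varphi\end{pmatrix},
$$

and the remainder $\mathbf e$ of $\mathbf m$ satisfies $\|\mathbf e\|_\alpha\le\{1+o(1)\}\Lambda$. For $\rho=0$ this bound is immediate.

Define a scalar function, which does not depend on $K$, by

$$
e_n(u)=\Lambda^{-1}\sum_jc_jh_j^{-\alpha}\,v_j^\top\mathbf e(h_ju).
$$

By scale invariance (2), Cauchy–Schwarz, and orthonormality of the $v_j$,

$$
\|e_n\|_\alpha\le\Lambda^{-1}\sum_jc_j\|v_j^\top\mathbf e\|_\alpha\le\Lambda^{-1}\|\mathbf e\|_\alpha\le1+o(1).\tag{14}
$$

Each $K_{n,j}$ lies in $\mathcal K$, so only the remainder of $\mathbf m$ contributes to $B_n(K)$. Also $v_{j1}=c_jh^\alpha h_j^{-\alpha}$ and $C(K_{n,j}-K)\to0$. By (3),

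$$
B_n(K)=\Lambda h^\alpha\Big\{\int Ke_n+o(1)\Big\}.\tag{15}
$$

A second application of (3) gives the bias bound. ∎

## Appendix D. Proof of Theorem 2

By (9), $n^r\delta_n^2=\Lambda^{2-2r}(\sigma^2\lambda_\star/f_*)^r$. We must show that the minimax risk is $\kappa$ in units of $\delta_n^2$.

### D.1 Upper bound

First let $\pi_0>0$. Take a simple rule (10) with maximal risk at most $\kappa+\epsilon$. Use the universal score, and let $\widehat h$ be the pilot plug-in version of $h_\star$. Put $\widehat\delta=\Lambda\widehat h^\alpha$ and $\widehat\theta_l=\widehat\theta^{\rm TS}(K_l,\widehat h)$. The estimator is

$$
\widehat\theta_0+\widehat\delta\,\psi\Big(\frac{\widehat\theta_1-\widehat\theta_0}{\widehat\delta},\dots,\frac{\widehat\theta_m-\widehat\theta_0}{\widehat\delta}\Big),
$$

clipped to $[0,1]$. The exceptional events of Proposition 1(ii) and Lemma 1 have probability $o(1/n)$. They contribute $o(\delta_n^2)$ to the risk.

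On $\mathcal E_n$ we have $\widehat h/h_\star\to1$. Equations (12)–(15) give, conditionally on the pilot,

$$
\frac{\widehat\theta_l-\theta(z)}{\widehat\delta}=\int K_le_n+W_n(K_l)+o(1),\qquad l=0,\dots,m,\tag{16}
$$

where $W_n=\xi_n/\widehat\delta$ and the error tends to zero in mean square off the exceptional events. Rescaling $e_n$ by $1+o(1)$, we may assume $\|e_n\|_\alpha\le1$.

By (13) and the definition of $h_\star$, the vector $(W_n(K_l))_l$ converges in law to $(W(K_l))_l$, and its second moments converge too. The two vectors can therefore be coupled so that their difference tends to zero in $L^2$.

Before clipping, the error divided by $\widehat\delta$ is the simple rule applied to the vector (16). That rule is Lipschitz, so its mean square is at most $\kappa+\epsilon+o(1)$. Clipping cannot increase the error.

If $\pi_0=0$, discard unlabeled items until the labeled fraction tends to a fixed $\pi'>0$, and apply the bound just proved. Then let $\pi'\downarrow0$. The map $\Gamma\mapsto\Gamma^r$ is continuous on positive semidefinite matrices, so $\lambda_\star$ is continuous in $\pi$.

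### D.2 Least favorable laws

Under $P_*$, put $\varepsilon=Y-g_*$, $G=g_*-\theta_*$ and $V=\tau\varepsilon-G/\tau$. The variables $Y-\theta_*$ and $V$ are centered, orthogonal, and of variance $\sigma^2$. They span the same space as $\varepsilon$ and $G$.

For each positive eigenvalue, write $(x_j,y_j)=v_j^\top Q$ and define the bounded centered function

$$
s_j=\frac{x_j\varepsilon+\pi_0y_jG}{\sigma^2\lambda_j}.
$$

By (5),

$$
\mathbb E_*\big\{(Y-\theta_*,\sqrt\rho\,V)^\top s_j\big\}=Q\,\mathbb E_*\{(\varepsilon,G)^\top s_j\}=\Gamma v_j/\lambda_j=v_j.\tag{17}
$$

Fix a density $f$ equal to $f_*$ near $z$, and let $h_j=b_jh_\star$. For $F\in\mathcal C$ and large $n$, define a law $P^F$ with covariate density $f$ and

$$
\frac{dP^F_t}{dP_*}=1+\Lambda\sum_jc_jh_j^\alpha F\Big(\frac{t-z}{h_j}\Big)s_j.\tag{18}
$$

**Lemma 3.**

(i) Under $P^F$, $\theta(z)=\theta_*+\delta_nF(0)$.

(ii) If $[F]<1$, the sequence $P^F$ is admissible. This also holds for the norm of Theorem 4.

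(iii) Let $\ell_F$ be the likelihood ratio of the observed data under $P^F$ and $P^0$. Under $P^0$, jointly over any finite set of $F$, we have $\log\ell_F\rightsquigarrow W(F)-\frac12\int F^2$.

*Proof.* By (17),

$$
\mathbf m(t):=\mathbb E_t(Y-\theta_*,\sqrt\rho\,V)^\top=\Lambda\sum_jc_jh_j^\alpha F\Big(\frac{t-z}{h_j}\Big)v_j.
$$

Since $\sum_jc_jb_j^\alpha v_{j1}=\sum_jc_j^2=1$, this gives (i).

For (ii), let $e$ be the remainder of $F$, and put $e_j=h_j^\alpha e(\cdot/h_j)$. The remainder of $\mathbf m$ has squared length at most $\Lambda^2\sum_jc_j^2e_j(u)^2$ at each $u$. By scale invariance, $[\mathbf m]\le\Lambda[F]$ for either norm.

The density (18) tends to one uniformly, so Assumption 2 holds. Let $\varphi$ be any contrast for $P^F$, centered under $P^F_z$. Uniformly in $\varphi$, we have $\mathbb E_*\varphi^2\le\sigma^2+o(1)$ and $\mathbb E_*\{\varphi(Y-\theta_*)\}=o(1)$. Its $L^2(P_*)$ projection on the span of $Y-\theta_*$ and $V$ is thus $x(Y-\theta_*)+yV$, with $x=o(1)$ and $|y|\le1+o(1)$. Every $s_j$ lies in that span, so

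$$
\mu_\varphi=\text{constant}+x\theta+y\mu_V.\tag{19}
$$

Up to an additive constant, $(\theta,\sqrt\rho\,\mu_\varphi)^\top$ is therefore the image of $\mathbf m$ under a matrix of norm at most $1+o(1)$. Hence $J_\rho(P^F)\le\{1+o(1)\}\Lambda[F]$, which is below $\Lambda$ for large $n$.

For (iii), write $\ell_F=\prod_{i\in T}(1+\omega_i)$. For labeled items, $1+\omega_i$ is (18) at $t=Z_i$. For unlabeled items, $s_j$ is replaced by $\bar s_j=\mathbb E_*(s_j\mid S)=\pi_0y_jG/(\sigma^2\lambda_j)$. Under $P^0$ and given $L$, the $\omega_i$ are independent, centered, linear in $F$, and uniformly $O(h_\star^\alpha)$. Moreover,

$$
\mathbb E_*s_js_l+\frac{M-n}n\,\mathbb E_*\bar s_j\bar s_l
=\frac{x_jx_l(1-\eta^2)+(M/n)\pi_0^2\,y_jy_l\eta^2}{\sigma^2\lambda_j\lambda_l}
\to\frac{v_j^\top\Gamma v_l}{\sigma^2\lambda_j\lambda_l}=\frac{\mathbf 1\{j=l\}}{\sigma^2\lambda_j}.
$$

This includes $\pi_0=0$, where the term containing $M/n$ is identically zero. Since $nh_\star^{2\alpha+q}$ is constant, the cross terms vanish in the limit, and

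$$
\sum_i\mathbb E\omega_i^2=\frac{nf_*\Lambda^2}{\sigma^2}\sum_j\frac{c_j^2h_j^{2\alpha+q}}{\lambda_j}\int F^2+o(1)=\int F^2+o(1).
$$

Lindeberg's theorem and linearity in $F$ give $\sum_i\omega_i\rightsquigarrow W(F)$ jointly. The uniform bound on $\omega_i$ gives $\sum_i\omega_i^2\to\int F^2$ and $\sum_i|\omega_i|^3\to0$ in probability. Expanding $\log(1+\omega_i)$ proves (iii). ∎

### D.3 Lower bound

Let $\Pi$ be the finite prior of Lemma 2(ii). By Lemma 3(i), the $\Pi$-average risk of any estimator under the laws $P^F$, divided by $\delta_n^2$, is at least

$$
\mathbb E_{P^0}\Big[\min_{a\in\mathbb R}\sum_F\Pi(F)\,\ell_F\,\{a-F(0)\}^2\Big].
$$

The integrand is a nonnegative continuous function of $(\ell_F)_F$. By Lemma 3(iii) and the portmanteau theorem, the lower limit of this expectation is at least the white-noise Bayes risk. That risk is at least $\kappa-\epsilon$.

For each $n$, select a support point of $\Pi$ with the largest risk. The support is finite, so the selected sequence is admissible by Lemma 3(ii). Letting $\epsilon\downarrow0$ gives the lower bound.

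Finally, consider estimators that ignore $S$. The density $f$ is the same in every $P^F$, so unlabeled covariates contribute nothing to the likelihood ratio. The lower bound for $M=n$, where $\lambda_\star=1$, therefore applies. It is matched by the estimator of Section D.1 with $M=n$ and $\rho=0$, which does not depend on $S$. That estimator's guarantee applies because $J_0\le J_\rho$. ∎

## Appendix E. Proof of Corollary 1

The class is contained in $\{J_0\le\Lambda\}$, so its risk is at most the value for $\rho=0$.

Suppose $\Lambda_S\ge\zeta\Lambda$. Use the laws (18) with $\rho=0$, for which $s_1=(\varepsilon+\pi_0G)/(\sigma^2\Gamma_{11})$. Then

$$
\mathbb E_*(Vs_1)=\frac{\tau(1-\eta^2)-\pi_0\eta^2/\tau}{\Gamma_{11}}=\zeta,
$$

so $\mu_V=\zeta(\theta-\theta_*)$. By (19), $D(P^F)\le\{\zeta+o(1)\}\Lambda[F]$. Since $\zeta>0$ and $[F]<1$, this is below $\Lambda_S$ for large $n$. The lower bound of Section D.3 applies unchanged.

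Suppose $\Lambda_S<\zeta\Lambda$. For every $\rho$, the class is contained in $\{J_\rho^2\le\Lambda^2+\rho\Lambda_S^2\}$. We have $\Gamma_{12}^2=\rho\zeta^2\Gamma_{11}^2$ and $\Gamma_{22}=O(\rho)$. As $\rho\downarrow0$, therefore,

$$
\lambda_1=\Gamma_{11}(1+\rho\zeta^2)+O(\rho^2),\qquad\lambda_2=O(\rho),\qquad
v_{21}^2=\frac{\lambda_1-\Gamma_{11}}{\lambda_1-\lambda_2}=\rho\zeta^2+O(\rho^2).
$$

Thus $(\Gamma^r)_{11}=(\Gamma_{11})^r\{1-(1-r)\rho\zeta^2+o(\rho)\}$. By Theorem 2, the risk is at most its value for $\rho=0$ multiplied by

$$
1+(1-r)\rho\big(\Lambda_S^2/\Lambda^2-\zeta^2\big)+o(\rho).
$$

This factor is below one for small $\rho>0$. ∎

## Appendix F. Proof of Theorem 3

Write $w(u)=|u|^{2\alpha+q}$ and $p^\star=\mathbf p^\top H^{-1}\mathbf p(0)$, so that $K^\star=p^\star/(1+w)$. The integrals involving $K^\star$ converge because $d<\alpha$.

We have $\int K^\star\mathbf p=\mathbf p(0)$. Any $K$ with this property and $\int K^2(1+w)<\infty$ satisfies $\int KK^\star(1+w)=p^\star(0)=\kappa_0$. By Cauchy–Schwarz, $K^\star$ minimizes $R(K)+C(K)^2$ among such kernels, with minimum $\kappa_0$.

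Write $R$ and $C$ for the values at $K^\star$. Dilation by $s$ changes the objective to $s^{-q}R+s^{2\alpha}C^2$, which must be minimal at $s=1$. So $R=r\kappa_0$ and $C^2=(1-r)\kappa_0$. Now define $s$ by $s^{\alpha+q/2}=z_\gamma C/\sqrt R$. Then

$$
s^\alpha C+z_\gamma s^{-q/2}\sqrt R=s^\alpha\kappa_0/C=\chi_\gamma.\tag{20}
$$

*Upper bound.* Restrict $K^\star$, and the integral defining $H$, to a ball of radius $\varrho$. This gives a kernel $K\in\mathcal K$, with $R(K)\to R$ and $C(K)\to C$ as $\varrho\to\infty$.

Let $\pi_0>0$. By (12)–(15), the error of $\widehat\theta^{\rm TS}(K,s\widehat h)$, divided by $\delta_n$, is the sum of two terms. One is bounded by $s^\alpha C(K)+o_p(1)$, and the other converges in law to $\mathcal N(0,s^{-q}R(K))$. By (20), every $\chi>\chi_\gamma$ is achievable. For $\pi_0=0$, discard items as in Section D.1.

*Lower bound.* The remainder of $K^\star$ is $K^\star-p^\star=-wK^\star$, so $[K^\star]=C$. Hence $F^\star=s^\alpha K^\star(\cdot/s)/C$ satisfies

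$$
[F^\star]=1,\qquad\|F^\star\|_{L^2}=z_\gamma,\qquad F^\star(0)=\chi_\gamma.
$$

Let $\chi<\chi_\gamma$. Truncating $F^\star$ to a large ball and shrinking it slightly gives $F\in\mathcal C$ with $[F]<1$, $\|F\|_{L^2}<z_\gamma$ and $F(0)>\chi$.

If $\chi$ were achievable, the test $\mathbf 1\{\widehat\theta_n>\theta_*\}$ between $P^{-F}$ and $P^F$ would have total error at most $2\gamma+o(1)$. Every test has total error at least $\mathbb E_{P^0}\min(\ell_F,\ell_{-F})$. By Lemma 3(iii), the lower limit of this quantity is at least $2\Pr\{\mathcal N(0,1)>\|F\|_{L^2}\}>2\gamma$, a contradiction. ∎

## Appendix G. Proof of Theorem 4

Lemmas 2 and 3 were proved for both norms, so Section D.3 gives the lower bound with $\kappa_\infty$.

For the upper bound, the new norm is also scale invariant, and (3) holds with $\int|K||u|^\alpha$ in place of $C(K)$. The only other change in Appendix C is in (14), which becomes

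$$
\sup_{u\ne0}\frac{|e_n(u)|}{|u|^\alpha}\le\sum_jc_j+o(1).
$$

Let $\bar c$ bound the limit of $\sum_jc_j$. Apply Section D.1 with $\bar c\Lambda$ in place of $\Lambda$. The resulting risk is at most
$$\bar c^{\,2-2r}\,\kappa_\infty\Lambda^{2-2r}(\sigma^2\lambda_\star/f_*)^r.$$
Since $\sum_jc_j^2=1$ and there are at most two terms, $\bar c=\sqrt2$ always works.

If $\rho=0$, there is one term and $\bar c=1$. If $\pi_0=1$, then $\lambda_\star=1$ for every $\rho$, and the estimator for $\rho=0$ suffices. If $\pi_0=0$, discard items to reach a labeled fraction $\pi'$. As $\pi'\downarrow0$, the smaller eigenvalue tends to zero while $\lambda_\star$ has a positive limit. Hence $c_2\to0$ and $c_1+c_2\to1$, which completes the proof. ∎
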